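\documentclass[a4paper]{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[chapter]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{chapter}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fA}{\mathfrak A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ad}{ad}

\begin{document}
\title{Navier--Stokes Equation on the Rectangle:\\ Attainable Sets under Forcing at One Wave Number}
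\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the 2D Navier--Stokes equation on a rectangle, with Lions boundary conditions and no external force, controlled through Stokes modes that all have the same eigenvalue $\lambda$. Such modes are never saturating. Assuming that their indices and the reflections of these generate $\Z^2$, we find the closure of the attainable set at every time and from every state of finite enstrophy. Unless the initial state lies in the eigenspace, this closure is an explicit sublevel set of the enstrophy minus $\lambda$ times the energy or, in one case, half of that set. From the same states, the system is exactly controllable in any finite set of observed modes that omits a mode with eigenvalue below $\lambda$.
\end{abstract}

\tableofcontents

\chapter{Introduction}
In \cite{rod} S.~Rodrigues carried the low modes method of A.~Agrachev and A.~Sarychev \cite{as1} over to the Navier--Stokes (NS) equation on a rectangle $R=(0,a)\times(0,b)$. We study the same system, without external force, in a situation where that method produces no new direction at all. The system is
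\begin{equation}\label{ns}
\begin{gathered}
u_t+(u\cdot\nabla)u+\nabla p=\nu\Delta u+\sum_{k\in\cK}v_k(t)W_k,\qquad \nabla\cdot u=0\quad\text{in }R,\\
u\cdot\mathbf n=0,\qquad\nabla^\perp\cdot u=0\quad\text{on }\partial R.
\end{gathered}
\end{equation}
Here $\nu>0$, $\nabla^\perp=(-\partial_2,\partial_1)$, and the controls $v_k$ are essentially bounded. The Stokes modes and their eigenvalues are
\[
W_k=\nabla^\perp\Bigl(\sin\frac{k_1\pi x_1}{a}\,\sin\frac{k_2\pi x_2}{b}\Bigr),\qquad
\lambda_k=\pi^2\Bigl(\frac{k_1^2}{a^2}+\frac{k_2^2}{b^2}\Bigr),\qquad k_1,k_2\ge1 .
\]
We write $|u|$ for the $L^2$ norm and $V$ for the space of divergence free $H^1$ fields tangent to $\partial R$, with norm $\|u\|=|\nabla^\perp\cdot u|$. The set of states attainable at time $T$ from $u_0\in V$ is $\mathcal A_T(u_0)$.

It is proved in \cite{rod} that eight low modes give $L^2$-approximate controllability and exact controllability in every finite-dimensional observed component. As in the later works \cite{as2,pr}, the proof rests on saturation: the nonlinear interaction of $W_m$ and $W_n$ serves as a new control direction. This interaction carries the factor $\lambda_m-\lambda_n$. That is why the square needs a separate argument in \cite{rod}, where $W_{(1,2)}$ and $W_{(2,1)}$ do not interact.

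We ask what these two modes can do by themselves and, more generally, which states can be reached by forcing at a single wave number. Throughout the paper we assume:
\begin{itemize}
\item[(H1)] $\lambda_k=\lambda$ for all $k\in\cK$;
\item[(H2)] the vectors $(k_1,\pm k_2)$, $k\in\cK$, generate $\Z^2$.
\end{itemize}
Condition (H2) says that the numbers $k_1$ have greatest common divisor $1$, that so do the numbers $k_2$, and that some $k_1+k_2$ is odd. It requires at least two modes, so (H1) forces $a^2/b^2$ to be rational. On the square we may take $\cK=\{(i,j),(j,i)\}$ with $i,j$ coprime and of opposite parity. If $3a^2=8b^2$ we may take $\cK=\{(3,1),(1,2)\}$.

Let $E$ be the eigenspace of $\lambda$. The nonlinear term is a gradient on $E$, so a solution starting in $E$ stays there. From every other state the attainable set turns out to be very large. Let $\lambda_-<\lambda<\lambda_+$ be the eigenvalues adjacent to $\lambda$ and put
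\begin{equation}\label{Qdef}
Q(u):=\|u\|^2-\lambda|u|^2,\qquad q_T:=\min_\pm\, e^{-2\nu\lambda_\pm T}Q(u_0).
\end{equation}
We prove that, for every $u_0\in V\setminus E$ and every $T>0$,
\[
\overline{\mathcal A_T(u_0)}=\{u\in V\mid Q(u)\le q_T\},
\]
with one exception. If $\cK=\{(1,2),(2,1)\}$ and $Q(u_0)\le0$, the coefficient of $W_{(1,1)}$ cannot change sign, and the closure is the corresponding half of this set (Theorem \ref{main}). In all cases the fluid can be brought arbitrarily close to rest at a prescribed time if and only if $Q(u_0)\ge0$. Moreover, from any $u_0\notin E$ the system is exactly controllable in each finite set of observed modes that omits one mode with eigenvalue below $\lambda$ (Theorem \ref{obs}). On the square, the two modes above thus control any finite set of modes not containing $(1,1)$.

That forcing in one eigenspace does not feed $Q$ is known from the theory of 2D turbulence \cite{cfm,ts}, and the inclusion ``$\subseteq$'' is a small refinement of this fact. Noise in one eigenspace of the torus is studied in \cite{nonuniq}, with regard to uniqueness of the invariant measure. We know of no earlier description of the attainable set outside $E$.

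Our proof replaces saturation by a study of the Euler equation linearized at the forced modes. Lie algebras of such operators appear in \cite{bps}, for Galerkin truncations, and in \cite{psr}. Both papers work on the torus and use linearizations at many wave numbers. Switching between two cellular flows is used in \cite{hu} to mix a passive scalar. There the distribution of values is preserved, whereas here the nonlocal part of the linearized operators leaves only two conserved quantities, $Q$ and the circulation.

In Chapter \ref{Ch:lin} we show that the linearized flows can be followed in arbitrarily short time. In Chapter \ref{Ch:lie} we compute Lie brackets. In Chapter \ref{Ch:inv} we find all the closed subspaces invariant under these flows. In Chapter \ref{Ch:rot} we deduce that the flows approximate every finite rank $Q$-rotation of the vorticities with zero mean. Chapters \ref{Ch:att} and \ref{Ch:obs} contain the two theorems.

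\chapter{The Equation and its Linearization.}\label{Ch:lin}

\section{The Spaces and the Operators.}
Put $z=(x,y)=(\pi x_1/a,\pi x_2/b)\in\Omega:=(0,\pi)^2$, $\alpha=\pi^2/a^2$, $\beta=\pi^2/b^2$ and
\[
A=-\alpha\partial_x^2-\beta\partial_y^2,\qquad f_k=\sin k_1x\,\sin k_2y,\qquad X_\phi=\phi_x\partial_y-\phi_y\partial_x,
\]
with Dirichlet conditions for $A$. The map $u\mapsto\omega=-\sqrt{\alpha\beta}\,\nabla^\perp\cdot u$ identifies $V$ with $\cH:=L^2(\Omega)$, whose scalar product and norm we write $(\cdot,\cdot)$ and $\|\cdot\|$. It sends $W_k$ to a positive multiple of $f_k$ and turns \eqref{ns} into
\begin{equation}\label{vort}
\dot\omega+\nu A\omega+B(\omega)=v(t)\in\operatorname{span}\{f_k\mid k\in\cK\},\qquad B(\omega):=X_{A^{-1}\omega}\,\omega .
\end{equation}
This equation has a unique solution in $C([0,T],\cH)\cap L^2(0,T,H^1_0)$, which depends continuously on the data \cite[Chapter 2]{rod}. We write $\mathcal S_t$ for the evolution with $v=0$.

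Functions on $\Omega$ are extended to $\mathbb T^2=\R^2/2\pi\Z^2$ so as to be odd in $x$ and in $y$. Let $\mathcal C$ be the space of those whose extension is smooth, and $\mathcal T$ the space of finite combinations of the $f_k$. Define
\begin{gather*}
J:=1-\lambda A^{-1},\qquad Q(\omega,\omega'):=(J\omega,\omega'),\qquad \Gamma(\omega):=\int_\Omega\omega,\\
\cH^0:=\ker\Gamma,\qquad \cZ:=\{\omega\in\cH\mid J\omega\text{ is constant on }\Omega\}.
\end{gather*}
Then $Q(\omega):=Q(\omega,\omega)$ is a fixed positive multiple of the form in \eqref{Qdef}, and $\Gamma$ is proportional to the circulation. We have $E=\ker J$, $\dim\cZ<\infty$ and $\cZ\cap H^1_0=E$. A vector $\omega$ lies outside $\cZ$ exactly when $Q(\omega,w)=1$ for some $w\in\cH^0$, and then $w$ can be taken in $\mathcal T$.

For $k\in\cK$ put $X_k:=X_{f_k}$ and $L_k:=X_kJ$. Then
\begin{equation}\label{lin}
B(\omega+\rho f_k)=B(\omega)+\rho\lambda^{-1}L_k\omega,\qquad\rho\in\R .
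\end{equation}
We fix two distinct modes $m,n\in\cK$. By (H1), $m_1\ne n_1$, $m_2\ne n_2$, $\det(m,n)\ne0$ and $m\neq(1,1)$.

\section{An Estimate.}
\begin{Lemma}\label{nec}
Every solution of \eqref{vort} satisfies $Q(\omega(t))\le e^{-2\nu\lambda_\pm t}Q(\omega(0))$, for both signs.
\end{Lemma}
\begin{proof}
Since $Q(\omega,B(\omega))=Q(\omega,v)=0$, we have $\frac d{dt}Q(\omega)=-2\nu Q(\omega,A\omega)$. For $\omega=\sum\omega_kf_k$,
\[
Q(\omega,A\omega)-\lambda_\pm Q(\omega)=\frac{\pi^2}4\sum_k\frac{(\lambda_k-\lambda)(\lambda_k-\lambda_\pm)}{\lambda_k}\,\omega_k^2\ge0 .\qedhere
\]
\end{proof}

\section{Change of Variables.}
For $\phi\in\mathcal C$ the flow of $X_\phi$ preserves $\Omega$ and the area. Composition with this flow is a unitary group $e^{tX_\phi}$ on $\cH$. If $C$ is bounded, $L=X_\phi+C$ has core $\mathcal C$ and generates a group with
\begin{equation}\label{duh}
\|e^{tL}\|\le e^{|t|\|C\|},\qquad e^{tL}=e^{tX_\phi}+\int_0^te^{(t-\tau)X_\phi}Ce^{\tau L}\,d\tau .
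\end{equation}
An \emph{elementary family} is a product $g(p)=e^{\tau_1(p)L_{k^1}}\cdots e^{\tau_N(p)L_{k^N}}$, where $k^i\in\cK$ and the $\tau_i$ are continuous real functions of a parameter $p$.

The next lemma uses the familiar device of a large control acting for a short time; see for instance \cite{ghm}.

\begin{Lemma}\label{fast}
Let $g(p)$ be an elementary family, with $p$ in a compact subset of $\R^d$, and let $\omega\in\cH$. There are controls $v_{p,\delta}$ on $[0,\delta]$, continuous in $p$ for the $L^\infty$ norm, such that the solution starting at $\omega$ has end point $g(p)\omega+o(1)$ as $\delta\to0$, uniformly in $p$.
\end{Lemma}
\begin{proof}
Consider one factor $e^{\tau L_k}$. Take $0\le\gamma\in C_c^\infty(0,1)$ with integral $1$, and put $\gamma_\delta(t)=\delta^{-1}\gamma(t/\delta)$, $\rho=-\lambda\tau\gamma_\delta$ and $v=(\dot\rho+\nu\lambda\rho)f_k$. By \eqref{lin}, $\xi=\omega(t)-\rho f_k$ solves
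\[
\dot\xi+\nu A\xi+B(\xi)=\tau\gamma_\delta L_k\xi ,
\]
and $\xi=\omega$ at $t=0$ and $t=\delta$. Let $\bar\xi$ be the smooth solution of $\dot{\bar\xi}=\tau\gamma_\delta L_k\bar\xi$ with $\bar\xi(0)=\bar\omega\in\mathcal C$. For $\tau$ in a bounded set, the energy estimate for $r=\xi-\bar\xi$ gives
\[
\tfrac d{dt}\|r\|\le(C\gamma_\delta+C_{\bar\omega})\|r\|+C_{\bar\omega},
\]
with $C$ independent of $\bar\omega$. Hence $\|r(\delta)\|\le e^{C+C_{\bar\omega}\delta}(\|r(0)\|+C_{\bar\omega}\delta)$.

Since $\mathcal C$ is dense, the end point tends to $e^{\tau L_k}\omega$ whenever $\delta\to0$, the initial state tends to $\omega$ and the exponent tends to $\tau$. This form of convergence survives concatenation, and it implies uniformity in $p$.
\end{proof}

\section{Available Operators.}
\begin{Definition}
An operator $L=X_\phi+C$ as above is {\bf available} if, on each compact subset of $\R\times\cH$, the map $(t,\omega)\mapsto e^{tL}\omega$ can be uniformly approximated by maps $(t,\omega)\mapsto g(t)\omega$ with $g$ elementary.
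\end{Definition}

Let $\fh$ be the real Lie algebra generated by the $f_k$, $k\in\cK$, under $\{\phi,\chi\}=X_\phi\chi$. Let $\fl$ be the real Lie algebra of operators on $\mathcal C$ generated by the $L_k$. Each $L\in\fl$ has the form
\begin{equation}\label{form}
L=X_\phi+C,\qquad\phi\in\fh,
\end{equation}
and every $\phi\in\fh$ occurs. Here $C$ is a classical pseudodifferential operator of order $-1$ on $\mathbb T^2$, whose matrix in the basis $e^{il\cdot z}$ has finitely many nonzero diagonals. By \eqref{duh}, $e^{tL}-e^{tX_\phi}$ has norm $O(|t|)$ and gains one Sobolev derivative.

Also $L=SJ$, where $S$ is a skew-symmetric combination of products $X_{k^1}JX_{k^2}\cdots JX_{k^N}$. Hence the group $\cG$ generated by all the $e^{tL}$, $L\in\fl$, satisfies
\begin{equation}\label{pres}
g^*Jg=J,\qquad g^*1=1\qquad(g\in\cG).
\end{equation}
In particular $\cG$ preserves $Q$, $\Gamma$, $\cH^0$ and $\cZ$.

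\begin{Lemma}\label{avail}
Every element of $\fl$ is available. The bounded available operators form a norm closed Lie algebra, invariant under conjugation by $\cG$.
\end{Lemma}
\begin{proof}
The maps that can be approximated as in the definition are stable under composition and under uniform convergence on compact sets. By \eqref{duh} and the Trotter product formula, the available operators form a vector space. By the Trotter--Kato theorem, availability passes to limits of operators $X_{\phi_j}+C_j$ that converge pointwise on $\mathcal C$ and have $\sup\|C_j\|<\infty$. (For both theorems see \cite[Chapter III]{en}.)

If $L,L'\in\fl$ are available, then so is
\[
\frac1t\bigl(e^{tL}L'e^{-tL}-L'\bigr)=\frac1t\int_0^te^{\tau L}[L,L']e^{-\tau L}\,d\tau .
\]
Since $e^{\tau L}-e^{\tau X_\phi}$ gains a derivative, this is a vector field plus a uniformly bounded operator. It tends to $[L,L']$ on $\mathcal C$ as $t\to0$. For bounded $L,L'$ the same expression converges in norm. Invariance under conjugation follows by composition.
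\end{proof}

\chapter{Lie Brackets.}\label{Ch:lie}

\section{Full Lie Rank Properties.}
The \emph{leading exponent} of a trigonometric polynomial is its lexicographically largest frequency. We have $\{e^{ik\cdot z},e^{il\cdot z}\}=-\det(k,l)e^{i(k+l)\cdot z}$. So for all $i,j\ge1$ some bracket of length $i+j$ has leading exponent $im+jn$. The span $\fh_N$ of the brackets of length at most $N$ therefore satisfies
\begin{equation}\label{growth}
cN^2\le\dim\fh_N\le CN^2 .
\end{equation}
Put $s:=\sin x\sin y$.

\begin{Lemma}\label{rank}
The fields $X_\phi$, $\phi\in\fh$, have the following properties.
\begin{itemize}
\item[(a)] They span $\C^2$ at each $z\in\C^2$ with $s(z)\ne0$.
\item[(b)] At each $z\in\Omega$ they realize every finite jet of a divergence free field.
\item[(c)] For $z\ne z'$ in $\Omega$, the vectors $(X_\phi(z),X_\phi(z'))$ fill $\R^4$.
\item[(d)] At each $z\in\Omega$ the plane is spanned by those $X_\phi$ that satisfy an identity $X_\phi=s\sum_jb_jX_{\phi_j}$, with $\phi_j\in\fh$ and trigonometric polynomials $b_j$.
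\item[(e)] If $\fh'\subseteq\fh$ is an ideal of finite codimension and $0<x_0<\pi$, then $\phi\mapsto(\phi_y,\phi_{xy})(x_0,0)$ maps $\fh'$ onto $\R^2$. The analogous statement holds on the other sides.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) If all the $X_k$ vanish at $z$, then $\sin(k_1x\pm k_2y)=0$ for $k\in\cK$, and $z\in\pi\Z^2$ by (H2).

Suppose the span is a line and $X_k(z)\ne0$. Then $X_k\phi(z)=0$ for all $\phi\in\fh$. Taking $\phi=X_k^jf_l$, we see that each $f_l$, $l\in\cK$, is constant on the complex integral curve of $X_k$ through $z$. So all these $f_l$ are constant on an irreducible curve through $z$ which is algebraic in the variables $(e^{ix},e^{iy})\in(\C\setminus\{0\})^2$.

If one of the constants is zero, the curve is a coordinate line, say $x=x_0$. Then $\sin l_1x_0=0$ for all $l\in\cK$, and $s(z)=0$ by (H2). Otherwise we use that the curve is not compact. It contains a sequence with, say, $|\operatorname{Im}x|\to\infty$, along which
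\[
|\sin m_2y|\asymp e^{-m_1|\operatorname{Im}x|},\qquad|\sin n_2y|\asymp e^{-n_1|\operatorname{Im}x|}.
\]
A subsequence of $y$ converges modulo $2\pi$ to a common simple zero of the two sines. Hence $m_1=n_1$, which is false.

(b) No nonzero polynomial vanishes on $\{im+jn\mid i,j\ge1\}$. Given $r$, we can thus choose $\phi_i\in\fh$ whose leading exponents $k^i$ make the square matrix $((k^i)^\gamma)_{i,\,1\le|\gamma|\le r}$ invertible. Then $\det(\partial^\gamma\phi_i)$ has a nonzero leading coefficient, so the claim for this order holds at some point of $\Omega$.

For $\phi,\chi\in\fh$, the jet of $e^{tX_\chi}\phi$ at a point is analytic in $t$, and its Taylor coefficients are jets of elements of $\fh$. So the claim propagates along the flows. By (a), these act transitively on $\Omega$.

(c) In this part $Y,Z,Z'$ denote fields from $\fh$. Suppose $\xi\cdot Z(z)=\xi'\cdot Z(z')$ for all $Z$, with $(\xi,\xi')\neq0$. By (a), $\xi'\ne0$.

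If $Z$ vanishes to second order at $z$, then $\xi'\cdot[Y,Z](z')=0$ for all $Y$. Choosing $Y(z')=0$ with $DY(z')$ an arbitrary traceless matrix, we get $Z(z')=0$.

Suppose now that $Y(z')=0\ne Y(z)$ for some $Y$. Every quadratic form is the derivative of a cubic form in the direction $Y(z)$. So, by (b), for each $Z'$ vanishing at $z$ there is $Z$ such that $Z$ and $Z'-[Y,Z]$ vanish to second order at $z$. It follows that $Z'(z')=0$. The fields vanishing at $z$ and those vanishing at $z'$ both have codimension two, so they are the same, contrary to the choice of $Y$. Thus no such $Y$ exists, and again the two subspaces coincide.

By the orbit theorem for analytic fields \cite{jur}, the orbit of $(z,z')$ under the diagonal action is then a surface. Its two projections onto $\Omega$ are local diffeomorphisms commuting with the flows. They are coverings, because a chart given by two flows lifts through every point of a fibre. As $\Omega$ is simply connected, the orbit is the graph of a diffeomorphism that sends $z$ to $z'$ and commutes with all the flows.

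The group of diffeomorphisms commuting with the flows acts freely on $\Omega$, by transitivity. It preserves the finite nonempty set of zeros of $X_m$ in $\Omega$, so it is finite. A nontrivial finite group cannot act freely on the plane. Hence $z=z'$.

(d) By (a), the Nullstellensatz and Cramer's rule, there is $r$ such that $s^r\partial_x$ and $s^r\partial_y$ are combinations of the $X_\phi$ with trigonometric polynomial coefficients. So every $\phi\in\fh$ divisible by $s^{r+2}$ satisfies an identity of the required form.

These $\phi$ form an ideal, since $s$ divides $X_\chi s$ for $\chi\in\fh$. The ideal is nonzero by \eqref{growth}, because divisibility imposes $O(N)$ linear conditions on $\fh_N$. Starting from a nonzero element, we lower the order of vanishing of its field at $z$ to zero by taking brackets. By (b), one more bracket gives any vector at $z$.

(e) On $y=0$ we have $X_\phi=-\phi_y(x,0)\partial_x$. These restrictions form the Lie algebra generated by the fields $\sin(k_1x)\partial_x$. It has infinite dimension because $m_1\ne n_1$, and it has no common zero in $(0,\pi)$ by (H2). The image of $\fh'$ is an ideal of infinite dimension, so it contains a nonzero field vanishing at $x_0$. Each bracket with a field not vanishing at $x_0$ lowers the order of that zero by exactly one. We obtain fields of orders one and zero.
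\end{proof}

\section{A Compact Bracket.}
\begin{Lemma}\label{compact}
The algebra $\fl$ contains an operator $S_0J$ of infinite rank, where $S_0$ is compact and skew-symmetric and $S_01=0$.
\end{Lemma}
\begin{proof}
For $L$ as in \eqref{form}, let $c_L(z,\xi)$ be the symbol of order $-1$ of $C$. Let $\tilde X_\phi=X_\phi\cdot\nabla_z-\nabla_z(\xi\cdot X_\phi)\cdot\nabla_\xi$ and $\sigma=\alpha\xi_1^2+\beta\xi_2^2$. Then
\[
c_{L_k}=-i\lambda\,\frac{\xi\cdot X_k}{\sigma},\qquad c_{[L,L']}=\tilde X_\phi c_{L'}-\tilde X_{\phi'}c_L .
\]
Put $\theta=(\sqrt\beta,i\sqrt\alpha)$, so that $\sigma(\theta)=0$, and $D=\sqrt\alpha\,\partial_x+i\sqrt\beta\,\partial_y$. Say that $c$ has \emph{type $d$ and top $\tau$} if $c=P/\sigma^d$, with $P$ polynomial in $\xi$ and $P(\cdot,\theta)$ a nonzero constant times $\tau$. At $\xi=\theta$ we have $\xi\cdot X_\phi=iD\phi$ and $\tilde X_\phi\sigma=-2i\sqrt{\alpha\beta}\,D^2\phi$. So $\tilde X_\phi$ sends type $d\ge1$ and top $\tau$ to type $d+1$ and top $\tau D^2\phi$.

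Let $L_\circ=[L_m,L_n]$ and $h=\{f_m,f_n\}$. The symbol of $L_\circ$ has type $2$ and top $Df_nD^2f_m-Df_mD^2f_n$. The coefficient of this function at the frequency $m+n$ is nonzero. Hence $[L_m,L_\circ]$ has type $3$ and a top $\tau_*\ne0$. By induction,
\[
(\ad L_m)^i(\ad L_n)^j(\ad L_\circ)^l[L_m,L_\circ]
\]
has type $3+i+j+l$ and top $\tau_*(D^2f_m)^i(D^2f_n)^j(D^2h)^l$. Indeed, at each step the second term of the bracket formula has type at most $3$.

For fixed $i+j+l$ these tops have distinct leading exponents, so all the symbols are linearly independent. There are at least $N^3/6$ of them with $i+j+l\le N$. By \eqref{growth}, the corresponding functions $\phi$ lie in a space of dimension $O(N^2)$. Some linear combination $S_0J$ therefore has $\phi=0$ and a nonzero symbol of order $-1$.

That symbol is analytic, so it does not vanish identically over $\Omega$. Hence $S_0J$ has infinite rank on $\cH$. Since $J$ is elliptic, $S_0$ also has order $-1$. Its range lies in $\cH^0$, which gives $S_01=0$.
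\end{proof}

\chapter{Invariant Subspaces.}\label{Ch:inv}
The subscript $\C$ denotes complexification. This chapter proves the following.

\begin{Proposition}\label{irr}
A closed $\cG$-invariant subspace of $\cH_\C$ is contained in $\cZ_\C$ or contains $\cH^0_\C$.
\end{Proposition}

\section{Tame Operators.}
Call a bounded operator $T$ on $\cH_\C$ \emph{tame} if $\|[e^{tX_\phi},T]\|=O(|t|)$ as $t\to0$, for each $\phi\in\fh$. Equivalently, $\|[e^{tL},T]\|=O(|t|)$ for each $L\in\fl$.

The orthogonal projection $P$ onto a closed $\cG$-invariant subspace is tame. Indeed $(1-P)e^{tL}P=0$ gives $(1-P)e^{tX_\phi}P=O(|t|)$, and taking adjoints bounds the other off-diagonal block.

The next lemma is in the spirit of Beals' characterization of pseudodifferential operators by commutators \cite{beals}. For $l\in\Z^2$ put $T^{[l]}=e^{-il\cdot z}Te^{il\cdot z}$, acting on $L^2(\Omega)$.

\begin{Lemma}\label{tame}
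\begin{enumerate}
\item Let $T$ be tame. Every sequence $l\to\infty$ has a subsequence along which $T^{[l]}$ converges strongly to multiplication by a function in $L^\infty\cap H^1_{loc}(\Omega)$.
\item Let $P$ be a tame orthogonal projection. Then the range of $P$ or that of $1-P$ lies in $H^1_{loc}(\Omega)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $K(z,z')$ be the distribution kernel of $T$ on $\Omega\times\Omega$. Write $X_\phi^{(2)}$ for $X_\phi$ acting in $z$ plus $X_\phi$ acting in $z'$. Then $X^{(2)}_\phi K$ is the kernel of the bounded operator $[X_\phi,T]$. Multiplying a kernel by a function in $C^\infty(\overline\Omega\times\overline\Omega)$ preserves boundedness, as one sees by expanding that function in a Fourier series. So, locally, $YK$ is a bounded kernel whenever $Y$ is a combination of the $X^{(2)}_\phi$ with smooth coefficients. We identify three kinds of such $Y$.

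Off the diagonal of $\Omega\times\Omega$, every field is such a combination, by Lemma \ref{rank}(c).

Near $\partial\Omega\times\Omega$, the fields $\partial_{x'}$ and $\partial_{y'}$ are such combinations. Indeed, in the notation of Lemma \ref{rank}(d), $X_\phi^{(2)}-s(z)\sum b_j(z)X^{(2)}_{\phi_j}$ has no $z$-component, and its $z'$-component is $X_\phi(z')$ when $z\in\partial\Omega$.

Near the diagonal put $c=(z+z')/2$ and $w=z-z'$, and consider
\[
\partial_{c_1},\quad\partial_{c_2},\quad w_2\partial_{w_1},\quad w_1\partial_{w_2},\quad w_1\partial_{w_1}-w_2\partial_{w_2}.
\]
Each $w_iw_j\partial_{w_l}$ is a combination of the last three with coefficients linear in $w$. So $X_\phi^{(2)}$ is a smooth combination of these five fields, and its coefficients at $w=0$ are the $1$-jet of $X_\phi$. By Lemma \ref{rank}(b) we can invert. Hence the five fields are combinations of the $X_\phi^{(2)}$.

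Let $\chi,\chi'\in C_c^\infty(\Omega)$, $S=\chi'T\chi$ and $S_i=[z_i,S]$. We have shown that $[\partial_j,S]$, $S_2\partial_1$, $S_1\partial_2$ and $S_1\partial_1-S_2\partial_2$ are bounded on $L^2$. The identity
\[
S_1(\partial_1^2+\partial_2^2)=(S_1\partial_1-S_2\partial_2)\partial_1+(S_2\partial_1+S_1\partial_2)\partial_2
\]
shows that $S_1$ maps $H^{-1}$ to $L^2$, and the same holds for $S_2$. Together with the statement near the boundary, this gives
\begin{equation}\label{beals}
[\partial_j,\chi'T\chi]:L^2\to L^2,\qquad[\varphi,T]\chi:H^{-1}\to L^2\qquad(\varphi\in C^\infty(\overline\Omega)).
\end{equation}

1. Take $\chi'=1$ near the support of $\chi$. By \eqref{beals}, the functions $\chi'T^{[l]}\chi$ are bounded in $H^1$. The functions $[\varphi,T^{[l]}]\chi$, and in particular $(1-\chi')T^{[l]}\chi$, tend to $0$ in $L^2$. A diagonal argument gives a strong limit that commutes with all smooth multiplications. It is multiplication by a bounded function, which lies in $H^1_{loc}$.

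2. A limit of $P^{[l]}$ is idempotent and in $H^1_{loc}$, so it is the constant $0$ or $1$. A bounded shift of the sequence $l$ does not change the limit, and the exterior of a square in $\Z^2$ is connected. So the limit is the same for all sequences. Replacing $P$ by $1-P$ if necessary, assume that it is $0$.

Then, in the basis $e^{il\cdot z}$, each diagonal of the matrix of $\chi'P\chi$ tends to zero at infinity. Since $[\partial_j,\chi'P\chi]$ is bounded, $\chi'P\chi$ is the norm limit of the Fej\'er means of its diagonals, so it is compact. By \eqref{beals}, $P\chi$ is compact for every $\chi$.

Write $P\chi'=K_0+K_1$, where $\|K_0\|\le1/2$ and $K_1$ is a finite sum $\sum(\cdot,\varphi_i)e_i$ with $\varphi_i\in C_c^\infty(\Omega)$. From $P^2=P$,
\[
(1-K_0)P\chi=K_1P\chi+P(1-\chi')P\chi .
\]
By \eqref{beals} the right side maps $H^{-1}$ to $L^2$. Hence so does $P\chi$, and by duality $\chi P$ maps $L^2$ to $H^1$.
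\end{proof}

\section{Reduction to Finite Dimension.}
\begin{Lemma}\label{eject}
Let $L$ be $L_m$ or $-L_m^*$. A closed subspace $N\subseteq\cH_\C$ that is invariant under the group $e^{tL}$ and contained in $H^1_{loc}(\Omega)$ has finite dimension.
\end{Lemma}
\begin{proof}
We have $L=X_m+C$ with $C:L^2\to H^1\subset L^4$. Let $\Phi_t$ be the flow of $X_m$. Since $m\ne(1,1)$, each nodal cell of $f_m$ has a side whose midpoint lies in $\Omega$. Join that midpoint to the centre of the cell, let $D_0$ be the union of these segments, and put $D=\bigcup_{0\le t\le1}\Phi_tD_0$. This is a compact subset of $\Omega$.

Every orbit on which $f_m=h\ne0$ meets $D_0$ and has period $O(1+|\log|h||)$. Let $\Omega_j$ be the set of points for which $j$ is the least nonnegative integer with $\Phi_{-j}z\in D$. These sets partition $\Omega$ up to a null set, and $\Omega_j$ has area $O(e^{-\gamma j})$ for some $\gamma>0$.

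By \eqref{duh}, $\omega=e^{-jX_m}e^{jL}\omega-\int_0^je^{-\tau X_m}Ce^{\tau L}\omega\,d\tau$. By the closed graph theorem, $\|\omega\|_{L^4(D)}\le C'\|\omega\|$ on $N$. H\"older's inequality then gives
\[
\|\omega\|_{L^2(\Omega_j)}\le C'e^{-\gamma j/4}(1+j)\sup_{0\le\tau\le j}\|e^{\tau L}\omega\|,\qquad\omega\in N .
\]
The operator $e^L$ is unitary plus compact. So on a closed subspace $N'\subseteq N$ of finite codimension we have $\|e^{\tau L}\omega\|\le C'e^{\gamma\tau/8}\|\omega\|$ for $\tau\ge0$. For large $j_0$ it follows that $\|\omega\|\le2\|\omega\|_{L^2(\Omega_0\cup\dots\cup\Omega_{j_0})}$ on $N'$. This union is relatively compact in $\Omega$, so the unit ball of $N'$ is compact.
\end{proof}

\section{The Finite-Dimensional Case.}
\begin{Lemma}\label{findim}
A finite-dimensional subspace $N\subset\cH_\C$ invariant under all $g^*$, $g\in\cG$, consists of constants.
\end{Lemma}
\begin{proof}
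We may assume that $N$ is real and contains $1$. Each $L^*$, $L\in\fl$, acts on $N$, in the sense of distributions on $\mathbb T^2$.

{\sc The sides.} By \eqref{form}, Lemma \ref{rank}(a) and induction on the Sobolev order, $N\subset C^\infty(\Omega)$.

The $L$ with $L^*N=0$ form an ideal of finite codimension. For such $L$ and $\eta\in N$ we have $X_\phi\eta=C^*\eta$. By Lemma \ref{rank}(e), near a point $(x_0,0)$ with $0<x_0<\pi$ the fields $\partial_x$ and $y\partial_y$ are smooth combinations of these $X_\phi$. So, if $\eta\in H^r$ near this point, with $r\ge0$ an integer, then $\partial_x\eta$ and $G=y\partial_y\eta$ belong to $H^{r+1}$.

Both functions are odd in $y$, so both have zero trace on $y=0$. In particular $G/y=\int_0^1\partial_yG(x,ty)\,dt\in H^r$. Taking $r=0$, we see that $\eta$ is $H^1$ up to the open side, with a constant trace. If that constant is zero, the odd extension has gradient $(\partial_x\eta,G/y)$, and by induction it is smooth across the side.

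Let $N_0$ consist of the elements of $N$ whose four traces vanish. By \eqref{duh} the groups $e^{tL^*}$ preserve the traces, so $L^*N\subseteq N_0$. We claim that $N_0=0$.

Suppose not, and let $\eta$ now be the column formed by a basis of $N_0$. It is smooth outside $\pi\Z^2$. For suitable matrices $M_k$, and for each $\phi\in\fh$ with suitable constants $C,\rho$,
\begin{equation}\label{rec}
JX_k\eta=M_k\eta,\qquad|\widehat{X_\phi\eta}(l)|\le C\sum_{|l'|\le\rho}|\hat\eta(l-l')| .
\end{equation}

{\sc The corners.} With $\psi=A^{-1}X_m\eta$ we have $X_m\eta=M_m\eta+\lambda\psi$ and $(A-\lambda)\psi=M_m\eta$. We show by induction on $r\ge0$ that the derivatives of $\eta$ of order $r$ lie in $L^p$ for every $p<\infty$.

If this holds for lower orders, then $\psi\in H^{r+1}$. Near the origin, and away from it, the vector $w$ of derivatives of order $r$ satisfies
\[
X_mw=\mathcal M(z)w+G,
\]
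where $\mathcal M$ is smooth and $G$ lies in every $L^p$, $p<\infty$. Take a small $\eps>0$ such that $\mathcal M(0)-\eps$ has no imaginary eigenvalue, and then a small square centred at the saddle point $0$.

An orbit on which $f_m=h\neq0$ crosses the square in a time $\tau\le C_0|\log|h||$, with $C_0$ independent of $\eps$. At its two ends $w$ is bounded uniformly in $h$. Integrate the stable part of $e^{-\eps t}w$ forwards and the unstable part backwards, and absorb the small term $\mathcal M(z)-\mathcal M(0)$. This gives
\[
\sup_{\text{orbit}}|w|\le Ce^{\eps\tau}\Bigl(1+\int_0^\tau|G|\,dt\Bigr).
\]
The area element is $dt\,dh$. Given $p$, a small $\eps$ yields $\int|w|^p\le C+C\int|f_m|^{-1/4}|G|^p<\infty$. A point is removable for $W^{1,p}$, $p>2$, so the induction proceeds. The other corners are alike. Thus $\eta\in C^\infty(\mathbb T^2)$.

{\sc Analyticity.} Put $a_r=\max(\|\partial_x^r\eta\|,\|\partial_y^r\eta\|)$, which bounds all derivatives of order $r$. Suppose $\eta$ is not analytic. Then $\eps^ra_r/r!$ is unbounded for each $\eps>0$. Choosing $r$ where this sequence exceeds all its earlier terms, we find $\eps\to0$ and $r\to\infty$ with
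\[
a_{r-j}\le\eps^j\,\frac{(r-j)!}{r!}\,a_r,\qquad0\le j\le r .
\]
By symmetry assume $a_r=\|\partial_x^r\eta\|$, and put $w=\partial_x^r\eta/a_r$ and $w'=\partial_x^{r-1}\partial_y\eta/a_r$. Fix $\phi\in\fh$. By \eqref{rec} and the binomial formula, $\|\partial_x^{r-1}X_\phi\eta\|=O(\eps a_r)$ and $\|\partial_x^rX_\phi\eta\|=O(a_r)$. Expanding both by Leibniz' rule we obtain, in $L^2(\mathbb T^2)$,
\begin{equation}\label{two}
\phi_yw-\phi_xw'\to0,\qquad r^{-1}X_\phi w-\phi_{xy}w+\phi_{xx}w'\to0 .
\end{equation}
The omitted terms are bounded by $\sum_{j\ge1}C^j\eps^j/j!$ and $\sum_{j\ge2}C^j\eps^{j-1}/j!$ respectively.

Let $\mu\ne0$ and $\mu'$ be weak limits of the measures $|w|^2dz$ and $|w'|^2dz$. By the first relation and Lemma \ref{rank}(a), $\mu$ is carried by $\{s=0\}$. That relation also gives $\phi_y^2\mu=\phi_x^2\mu'$. Since $\phi_x=0$ where $\sin y=0$, Lemma \ref{rank}(e) shows that $\mu$ is carried by $\{\sin x=0\}$.

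On this set $\phi_{xx}=0$. Pairing the second relation with $\chi w$, for smooth $\chi$, and integrating its first term by parts, we get $\phi_{xy}\mu=0$. But at each point with $\sin x=0$ some $\phi_{xy}$ is nonzero: take $\phi=f_m$ at the corners and use Lemma \ref{rank}(e) elsewhere. So $\mu=0$, a contradiction.

{\sc Fast decay.} We now know that $\varrho:=\liminf_{l\to\infty}(-|l|^{-1}\log|\hat\eta(l)|)>0$. Suppose $\varrho<\infty$ and put $b(l)=|\hat\eta(l)|e^{\varrho|l|}$. Given $\eps>0$, choose a large $l^0$ with $b(l^0)\ge e^{-\eps|l^0|/2}$, and let $k$ maximize $b(l)e^{-\eps||l|-|l^0||}$. Then $b(k+l)\le e^{\eps|l|}b(k)$ for all $l$, and $k\to\infty$ as $l^0\to\infty$.

We thus find a sequence $k\to\infty$, with $k/|k|\to\xi$, along which the limits
\[
c(l)=\lim\hat\eta(k+l)\,e^{\varrho\xi\cdot l}/|\hat\eta(k)|
\]
exist and satisfy $|c(l)|\le|c(0)|=1$. Divide the inequality in \eqref{rec}, taken at $k+l$, by $|k||\hat\eta(k)|$. In the limit, the nonzero distribution $\sum c(l)e^{il\cdot z}$ is annihilated by each function $\xi\cdot X_\phi(z-i\varrho\xi)$.

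So all the $\xi\cdot X_\phi$ vanish at some point $z^*$ with imaginary part $-\varrho\xi$. By Lemma \ref{rank}(a) we have, say, $\sin y^*=0$. Then $\xi=(\pm1,0)$ and $x^*$ is not real, so $|\xi\cdot X_m(z^*)|=m_2|\sin m_1x^*|\ne0$. This contradiction shows that $\varrho=\infty$.

{\sc Ending.} For large $t$ let $k$ maximize $|\hat\eta(l)|e^{t(|l_1|+|l_2|)}$. By oddness we may take $k_1,k_2\ge1$. Consider $JX_m\eta=M_m\eta$ at the frequency $k+m$. The multiplier $1-\lambda/\lambda_{k+m}$ is bounded below. Apart from $\hat\eta(k)$, every Fourier coefficient that appears is at most $e^{-2t}|\hat\eta(k)|$. Hence $|\det(m,k)|\le Ce^{-2t}|k|$, and the same holds for $n$. For large $t$ this contradicts $\det(m,n)\ne0$. So $N_0=0$.

Any $\eta\in N$ now satisfies $L_m^*\eta=0$, that is, $X_m\eta\in E$. Thus $|X_m\eta|\le C|f_m|$ near each corner. Along an orbit $f_m=h$ passing the corner, $\eta$ changes by $O(|h\log|h||)$. So the traces of $\eta$ on adjacent sides agree. Subtracting their common value leaves an element of $N_0$, and $\eta$ is constant.
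\end{proof}

\begin{proof}[Proof of Proposition \ref{irr}]
Let $N$ be closed and $\cG$-invariant. By Lemmas \ref{tame} and \ref{eject}, $N$ or $N^\perp$ has finite dimension. In the first case $JN$ is invariant under all $g^*$, by \eqref{pres}, and Lemma \ref{findim} gives $N\subseteq\cZ_\C$. In the second case that lemma gives $N^\perp\subseteq\C1$.
\end{proof}

\chapter{Rotations.}\label{Ch:rot}
For $e,w\in\cH$ put $e\wedge w:=(\cdot,w)e-(\cdot,e)w$.

\begin{Proposition}\label{rot}
If $S$ is a compact skew-symmetric operator on $\cH$ with $S1=0$, then $SJ$ is available.
\end{Proposition}

Let $\fs$ be the set of those $S$ as above for which $SJ$ is available. By Lemma \ref{avail}, it is a norm closed Lie algebra for the bracket $[S,S']_J=SJS'-S'JS$. By \eqref{pres} it is invariant under $S\mapsto gSg^*$, $g\in\cG$. It suffices to prove that $e\wedge w\in\fs$ for all $e,w\in\cH^0$. We note that
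\begin{equation}\label{wedge}
[S,e\wedge w]_J=(SJe)\wedge w+e\wedge(SJw).
\end{equation}

\section{Recollection of Auxiliary Material.}
On $\cP:=\cH^0/(\cH^0\cap\cZ)$ the form $Q$ is nondegenerate and has a finite number $\kappa$ of negative squares. So $\cP_\C$ is a Pontryagin space. By Proposition \ref{irr}, it has no nontrivial closed $\cG$-invariant subspace. We use the following facts \cite[Chapter IX]{bog}.
\begin{itemize}
\item A subspace on which $Q\le0$ has dimension at most $\kappa$.
\item A closed nondegenerate subspace is complemented by its $Q$-orthogonal. Both are Pontryagin spaces, and their numbers of negative squares add up to $\kappa$.
\item (Pontryagin) A bounded $Q$-skew operator has an invariant subspace of dimension $\kappa$ on which $Q\le0$.
\end{itemize}
We also use Lomonosov's theorem \cite[Chapter 8]{rr}. Suppose a unital algebra of operators on a complex Hilbert space has no nontrivial closed invariant subspace and contains a compact $K\ne0$. Then $\mathsf aK$ has the eigenvalue $1$ for some $\mathsf a$ in the algebra, and the algebra is strongly dense in the algebra of all bounded operators.

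\section{Invariant Families of Compact Operators.}
\begin{Lemma}\label{cliff}
Let $\mathcal F$ be a set of compact $Q$-skew operators on $\cP$, not all zero, which is invariant under conjugation by $\cG$. Then $\mathcal F$ has no nontrivial closed invariant subspace in $\cP_\C$.
\end{Lemma}
\begin{proof}
Let $\fA$ be the norm closed complex algebra generated by $\mathcal F$, and let $\fA'$ be its commutant. Below, $g_t=e^{tL}$ with $L\in\fl$. For compact $\mathsf a$, the operator $g_t\mathsf ag_t^{-1}$ is norm continuous in $t$. The common kernel of $\fA$ is $\cG$-invariant, hence zero.

Suppose that $\fA$ has a minimal invariant subspace of finite dimension. Some $\mathsf a\in\fA$ has the eigenvalue $1$ on it. Let $N_1$ be the sum of all finite-dimensional minimal invariant subspaces on which $\mathsf a$ has this eigenvalue. It is a direct sum of such subspaces, each meeting $\ker(\mathsf a-1)$, so it has finite dimension. Let $N$ be one of them. For small $t$, the operator $\mathsf a$ has an eigenvalue close to $1$ on the minimal invariant subspace $g_tN$, and this eigenvalue equals $1$ because $\mathsf a$ is compact. So $N_1$ is $\cG$-invariant, which is impossible.

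If $N$ is closed and invariant, its intersection with its $Q$-orthogonal is invariant and finite-dimensional, hence zero. So $N$ is the range of a projection in $\fA'$. It remains to show that $\fA'=\C$.

After at most $\kappa$ splittings we reach a nonzero closed invariant subspace that is either positive or minimal. By the spectral theorem in the first case, and by Lomonosov's theorem in the second, some element of $\fA$ has a nonzero eigenvalue. Its Riesz projection $p$ has finite rank and belongs to $\fA$. For small $t$ we have $g_t\ran p=(g_tpg_t^{-1})\ran p$. So the closed span of $\fA\ran p$ is $\cG$-invariant and equals $\cP_\C$. An element of $\fA'$ preserves $\ran p$ and is determined by its restriction to it. Hence $\dim\fA'<\infty$.

The group $\cG$ acts on $\fA'$ by conjugation. The common kernel of the radical of $\fA'$ is nonzero and $\cG$-invariant, so the radical is zero. The finitely many central idempotents are fixed by each $g_t$, so they are trivial. Hence $\fA'$ is a full matrix algebra.

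Since $\fA'$ has finite dimension, $\|[g_t,\mathsf b]\|=O(|t|)$ for $\mathsf b\in\fA'$. Identify $\cP$ with the orthogonal complement of $\cH^0\cap\cZ$ in $\cH^0$. The orthogonal projection $P$ onto it is a difference of two tame projections, and $g_t$ acts on $\cP$ as $Pg_tP$. So each $\mathsf bP$ is tame.

By Lemma \ref{tame}, along a suitable sequence the map $\mathsf b\mapsto\lim(\mathsf bP)^{[l]}$ is a homomorphism of $\fA'$ into a commutative algebra. It is nonzero, because $1-P$ has finite rank. A full matrix algebra with such a homomorphism is $\C$.
\end{proof}

\section{Proof of Proposition \ref{rot}.}
{\sc An element of finite rank.} This step follows an argument of Wojty\'nski \cite{woj}. Let $T=S_0J$ be given by Lemma \ref{compact}. Take the $Q$-orthogonal of the invariant subspace in Pontryagin's theorem, and divide it by its neutral part. On the resulting Hilbert space, $T$ induces a nonzero compact skew-adjoint operator. So $T$ has an eigenvalue $\tau\ne0$ on $\cP_\C$. Let $p_\tau$ be its Riesz projection.

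On the compact operators of $\cH_\C$ consider $\mathcal D(S)=TS+ST^*=[S_0,S]_J$. Its spectrum lies in the countable set $\operatorname{spec}T+\operatorname{spec}T$. For all but countably many $\eps>0$, its Riesz projection $\mathcal D_\eps$ for the region $|\zeta|>\eps$ is defined. This projection is real, and it preserves $\fs$ because the resolvent set is connected.

Let $p$ be the finite rank Riesz projection of $T$ for $|\zeta|\ge\eps/3$. On operators of the form $(1-p)S(1-p^*)$ the spectral radius of $\mathcal D$ is less than $\eps$. Hence $(1-p)(\mathcal D_\eps S)(1-p^*)=0$, and $\mathcal D_\eps S$ has finite rank.

Suppose that $(\mathcal D_\eps S)J=0$ on $\cP$ for all such $\eps$ and all $S\in\fs$. Then $\|(\ad T)^j(SJ)\|^{1/j}\to0$ on $\cP_\C$. Since $\ad T$ is invertible on operators of the form $(1-p_\tau)Yp_\tau$, we get $(1-p_\tau)SJp_\tau=0$. So $\ran p_\tau$ is invariant under $\fs J$, contrary to Lemma \ref{cliff}.

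Hence the Lie algebra $\ff$ of finite rank elements of $\fs$ acts nontrivially on $\cP$. Let $\mathfrak B$ be the real algebra of operators on $\cH^0$ generated by $\ff J$. By Lemma \ref{cliff} and Lomonosov's theorem, $\mathfrak B+\R$ is strongly dense among the operators on $\cP$.

{\sc Elements of rank two.} Take $F\in\ff$ with $FJ\ne0$ on $\cP$. Choose a basis $(e_i)$ of $\ran F$ such that $e_1,\dots,e_r$ are independent in $\cP$ and the other $e_i$ lie in $\cZ$. Write $F=\sum_i(\cdot,e_i')e_i$. We may assume that $e_1'\notin\cZ$. By \eqref{wedge},
\[
[S,F]_J=\sum_ie_i\wedge SJe_i' .
\]

The space $\ff Je_1'$ has infinite dimension. Otherwise the annihilator of $e_1'$ in $\ff$ would have a complement spanned by some $S_1,\dots,S_N$. The Poincar\'e--Birkhoff--Witt theorem would then give $\mathfrak Be_1'\subseteq\R e_1'+\sum\ran S_j$, contrary to density.

Let $U$ be the span of $\mathfrak B\cH^0$. For $\mathsf a'\in\mathfrak B$, the tuples $(\mathsf a'\mathsf ae_i)_{i\le r}$ with $\mathsf a\in\mathfrak B+\R$ form a dense subspace of the finite-dimensional space $(\mathsf a'\cH^0)^r$, so they fill it. Also $\mathfrak B$ annihilates $\cH^0\cap\cZ$. So for each $e\in U$ there is $\mathsf b\in\mathfrak B$ with $\mathsf be_1=e$ and $\mathsf be_i=0$ for $i\ge2$.

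This $\mathsf b$ is a polynomial in finitely many $F_jJ$, with $F_j\in\ff$. The conditions $F_jJSJe_i'=0$, for all $i$ and $j$, hold for $S$ in a subspace of $\ff$ of finite codimension. For such $S$, apply the same polynomial in the maps $[F_j,\cdot]_J$ to $[S,F]_J$. By \eqref{wedge} the result is $e\wedge SJe_1'$, which therefore lies in $\ff$.

Given $e,\tilde e\in U$, we thus have an infinite-dimensional space of vectors $w$ with $e\wedge w\in\ff$, $\tilde e\wedge w\in\ff$ and $Q(w,e)=Q(w,\tilde e)=0$. One of them has $Q(w)\ne0$, and
\[
[e\wedge w,\tilde e\wedge w]_J=Q(w)\,\tilde e\wedge e .
\]
So $\tilde e\wedge e\in\fs$. Finally, $U$ is $\cG$-invariant and not contained in $\cZ$. By Proposition \ref{irr} it is dense in $\cH^0$. \qed

\chapter{The Attainable Set.}\label{Ch:att}
For $u_0\in V\setminus E$ and $T>0$, with $q_T$ as in \eqref{Qdef}, put
\[
\mathcal Q_T:=\{u\in V\mid Q(u)\le q_T\}.
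\]
If $\cK=\{(1,2),(2,1)\}$ and $Q(u_0)\le0$, the coefficient of $W_{(1,1)}$ in $u_0$ is nonzero. In this \emph{exceptional case} we keep in $\mathcal Q_T$ only those $u$ in which that coefficient has the same sign or vanishes.

\begin{Theorem}\label{main}
Assume (H1) and (H2), and let $\nu>0$ and $T>0$. If $u_0\in V\setminus E$, the closure of the attainable set $\mathcal A_T(u_0)$ of system \eqref{ns} is $\mathcal Q_T$, both in $V$ and in $L^2$. If $u_0\in E$, then $\mathcal A_T(u_0)=e^{-\nu\lambda T}u_0+\operatorname{span}\{W_k\mid k\in\cK\}$.
\end{Theorem}

The rotations preserve both $Q$ and the circulation. We first show that the viscosity can change the circulation with an arbitrarily small loss in $Q$.

\section{Imitation.}
Let $\cR$ be the closure in $\R\times\cH$ of the set of points $(t,\omega(t))$, $t\geq0$, on controlled trajectories starting at $\omega_0$. Let $\cR_t$ be its section at time $t$. By Lemma \ref{fast} and Proposition \ref{rot}, $\cR_t$ is invariant under $e^{SJ}$ for every $S\in\fs$. By continuous dependence,
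\begin{equation}\label{wait}
\mathcal S_\tau\cR_t\subseteq\overline{\mathcal A_{t+\tau}(\omega_0)}\subseteq\cR_{t+\tau}\qquad(\tau>0).
\end{equation}

\begin{Lemma}\label{local}
If $\omega\in\cR_t\setminus\cZ$, then $\cR_t$ contains every $\omega'$ sufficiently close to $\omega$ with the same values of $Q$ and $\Gamma$.
\end{Lemma}
\begin{proof}
Put $\bar\omega=(\omega+\omega')/2$ and $e=\omega'-\omega\in\cH^0$, so that $Q(\bar\omega,e)=0$. Choose $w\in\cH^0$ with $Q(\bar\omega,w)=1$, bounded as $\omega'\to\omega$. The small operator $Y=(e\wedge w)J$ satisfies $Y\bar\omega=e$. Hence
\[
\omega'=(1-Y/2)^{-1}(1+Y/2)\omega=\exp\bigl(2\operatorname{artanh}(Y/2)\bigr)\omega .
\]
An odd power series in $Y$ belongs to $\fs J$.
\end{proof}

By a \emph{path} we shall mean a smooth curve in the span of finitely many $f_k$ that does not meet $E$. For a path on $[t_0,t_1]$ put
\[
d(t):=-\tfrac d{dt}Q(\omega)-2\nu Q(\omega,A\omega),\qquad\sigma(t):=-\nu^{-1}\tfrac d{dt}\Gamma(\omega)-\Gamma(A\omega).
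\]

\begin{Lemma}\label{track}
Suppose that a path satisfies either (i) $d\equiv\sigma\equiv0$ or (ii) $d>0$ on $[t_0,t_1]$. If $\omega(t_0)\in\cR_{t_0}$, then $\omega(t_1)\in\cR_{t_1}$.
\end{Lemma}
\begin{proof}
(i) The defect $e=\dot\omega+\nu A\omega+B(\omega)$ satisfies $\Gamma(e)=Q(\omega,e)=0$. Choose a smooth curve $w(t)\in\cH^0$ with $Q(\omega,w)=1$, and put $Y=(e\wedge w)J$. Then $\dot\omega+\nu A\omega+B(\omega)=Y\omega$, so
\[
e^{hY(t)}\mathcal S_h\omega(t)=\omega(t+h)+O(h^2).
\]
The solutions $\mathcal S_h\omega(t)$ are uniformly smooth. The energy estimate therefore gives $\|\mathcal S_h\omega'-\mathcal S_h\omega(t)\|\le e^{Ch}\|\omega'-\omega(t)\|$ for all $\omega'\in\cH$ and $h\le1$. Alternating $\mathcal S_h$ and $e^{hY}$, with $h=(t_1-t_0)/N$, we stay in $\cR$ and arrive within $O(h)$ of $\omega(t_1)$.

(ii) We reduce to (i) by three small corrections. Write $\omega^0$ for the initial point.

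First subtract $\eps w$ from the path, where $w\in\mathcal T\cap\cH^0$ and $Q(\omega^0,w)=1$. For small $\eps>0$ we still have a path with $d>0$, and now
\begin{equation}\label{gap}
\Gamma(\omega(t_0))=\Gamma(\omega^0),\qquad0<Q(\omega^0)-Q(\omega(t_0))<3\eps .
\end{equation}

Next, $\Gamma(Af_{(j,1)})/\|f_{(j,1)}\|_{H^1}$ does not tend to zero along odd $j$. So $\Gamma\circ A$ is unbounded on $\mathcal T$ for the $H^1$ norm. We can therefore find $\varphi\in\mathcal T$, arbitrarily small in $H^1$ and with no mode in common with the path, such that $\Gamma(\varphi)=0$ and $\Gamma(A\varphi)=1$. Add $\sigma(t)\varphi$ to the path. The new path has $\sigma\equiv0$. If $\varphi$ is small enough, it still satisfies $d>0$ and \eqref{gap}.

Finally take $l=(2j,1)$ with $j$ large, so that $\Gamma(f_l)=0$ and $f_l$ does not occur in the path. Solve
\[
\dot\theta+2\nu\lambda_l\theta=d,\qquad\theta(t_0)=Q(\omega^0)-Q(\omega(t_0)).
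\]
For large $j$ we have $0<\theta<4\eps$. Adding $(\theta/Q(f_l))^{1/2}f_l$ produces a path that satisfies (i) and lies within $O(\sqrt\eps)$ of the original one. Its initial point has the same $Q$ and $\Gamma$ as $\omega^0$, so it belongs to $\cR_{t_0}$ by Lemma \ref{local}. Apply (i) and let $\eps\to0$.
\end{proof}

\begin{Corollary}\label{jump}
Let $\gamma(r)$, $0\le r\le1$, be a path along which $Q$ does not increase. If $\gamma(0)\in\cR_t$, then $\gamma(1)\in\cR_t$.
\end{Corollary}
\begin{proof}
Move $\gamma(r)$ for the time $\eps r$ along the field $-J\omega/(2\|J\omega\|^2)$. This lowers $Q$ by $\eps r$. Traversed in a sufficiently short time $\delta$, the new path has $d>0$. Apply Lemma \ref{track}, and let $\delta\to0$ and then $\eps\to0$.
\end{proof}

\section{Proof of Theorem \ref{main}.}
Since $B=0$ on $E$, the statement for $u_0\in E$ is clear. Let $\omega_0\notin E$.

By Lemma \ref{nec}, $Q(\omega(T))\le q_T$. In the exceptional case $Q(\omega(t))\le0$ for all $t$. If the coefficient of $f_{(1,1)}$ vanishes at some time, then $\omega$ belongs to $E$ at that time and remains there. So $\mathcal A_T\subseteq\mathcal Q_T$. By weak lower semicontinuity of $\|u\|$, the set $\mathcal Q_T$ is closed for the $L^2$ norm of the velocity. It remains to show that $\mathcal A_T$ is dense in $\mathcal Q_T$ for the norm of $V$.

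We need the shape of the level sets of $Q$. In the span of the first sufficiently many modes, a level set $\{Q=c\}$ with $c\ne0$ is a manifold that avoids $E$. It is connected unless $c<0$ and only one mode lies below $\lambda$. Only one mode lies below $\lambda$ exactly when $\cK=\{(1,2),(2,1)\}$. In that case the negative levels have two sheets, distinguished by the sign of the coefficient of $f_{(1,1)}$.

The elements $\omega_1\in(\mathcal T\cap\mathcal Q_T)\setminus E$ with $Q(\omega_1)<q_T$ are dense in $\mathcal Q_T$. To see this, slightly increase the modulus of the coefficient of $f_{(1,1)}$ and truncate. Fix such an $\omega_1$.

For arbitrarily small $t_0>0$ we have $\mathcal S_{t_0}\omega_0\in H^1_0\setminus E$, so this state is not in $\cZ$. The differentials of $Q$ and $\Gamma$ are independent there. By the implicit function theorem and Lemma \ref{local}, $\cR_{t_0}$ contains an element $\omega'\in\mathcal T\setminus E$ as close as we wish to $\mathcal S_{t_0}\omega_0$. If $Q(\omega')=0$ we lower $Q$ slightly, using Corollary \ref{jump}. So we may assume that $Q(\omega')\ne0$.

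For small $t_0$ and $\tau>0$,
\[
Q(\omega_1)<q':=\min_\pm e^{-2\nu\lambda_\pm(T-\tau-t_0)}Q(\omega').
\]
We now make three moves.
\begin{enumerate}
\item By Corollary \ref{jump}, go along a level set from $\omega'$ to a multiple of a single mode. We take a mode of eigenvalue $\lambda_+$ if $Q(\omega')>0$, and of eigenvalue $\lambda_-$ if $Q(\omega')<0$.
\item Let this mode decay freely until the time $T-\tau$, when $Q=q'$.
\item Take a high mode $f_l$ absent from $\omega_1$, and $c$ with $Q(\omega_1+cf_l)=q'$. By Corollary \ref{jump}, go along the level set to $\omega_1+cf_l$, and then along a segment to $\omega_1$.
\end{enumerate}
The level sets used here are disconnected only in the exceptional case. Then all the points involved lie on the side of $\omega_0$, so the moves are possible.

Thus $\omega_1\in\cR_{T-\tau}$, and $\mathcal S_\tau\omega_1\in\overline{\mathcal A_T(\omega_0)}$ by \eqref{wait}. Letting $\tau\to0$ ends the proof. \qed

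\begin{Remark}
Condition (H2) cannot be dropped. If the vectors $(k_1,\pm k_2)$ generate a proper sublattice, the modes in that sublattice span a proper closed subspace of $V$ that no control can leave. This subspace is not contained in $E$, while $\mathcal Q_T$ has interior points. We do not determine the attainable sets for such $\cK$, which include every single mode.
\end{Remark}

\chapter{Controllability in Observed Component.}\label{Ch:obs}
Let $\mathcal O$ be a finite set of modes and let $\Pi_{\mathcal O}$ be the orthogonal projection onto their span.

\begin{Theorem}\label{obs}
Assume (H1) and (H2), and let $\nu>0$, $T>0$ and $u_0\in V\setminus E$. Then
\[
\Pi_{\mathcal O}\mathcal A_T(u_0)\supseteq\Pi_{\mathcal O}\{u\in\mathcal Q_T\mid Q(u)<q_T\}.
\]
In particular, if some mode $k$ with $\lambda_k<\lambda$ is not in $\mathcal O$, then $\Pi_{\mathcal O}$ maps $\mathcal A_T(u_0)$ onto the whole span of the observed modes.
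\end{Theorem}
\begin{proof}
Let $\omega_1\in\mathcal Q_T$ with $Q(\omega_1)<q_T$. Take $l\notin\mathcal O$ with $l_1$ even and $\lambda_l\ne\lambda$. After adding a small multiple of $f_l$, we may assume that $Q(\omega_1,f_l)\ne0$. Put $w=f_l/Q(\omega_1,f_l)\in\cH^0$.

For $k\in\mathcal O$, correct $f_k$ first by a multiple of an unobserved mode with two odd indices and then by a multiple of $f_l$. We obtain $e_k\in\cH^0$ with $\Pi_{\mathcal O}e_k=f_k$ and $Q(\omega_1,e_k)=0$. Identifying $p\in\R^{\mathcal O}$ with $\sum p_kf_k$, we have
\[
\Pi_{\mathcal O}\prod_{k\in\mathcal O}e^{p_k(e_k\wedge w)J}\,\omega_1=\Pi_{\mathcal O}\omega_1+p+O(|p|^2).
\]
Fix $\rho>0$ such that the remainder is at most $\rho/4$ for $|p|\le\rho$.

By Proposition \ref{rot} and Lemma \ref{fast}, for every small $\delta$ there are controls on $[0,\delta]$, continuous in $p$, that lead from $\omega_1$ to states whose projections lie within $\rho/2$ of $\Pi_{\mathcal O}\omega_1+p$. Fix $\delta$ so small that also $\omega_1\in\mathcal Q_{T-\delta}$. By Theorem \ref{main}, at the time $T-\delta$ we can reach a state so close to $\omega_1$ that the same controls give a continuous projected end point map $\Psi$ with
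\[
|\Psi(p)-\Pi_{\mathcal O}\omega_1-p|\le\rho\qquad(|p|\le\rho).
\]
By Brouwer's theorem, $p\mapsto p+\Pi_{\mathcal O}\omega_1-\Psi(p)$ has a fixed point. At that point $\Psi(p)=\Pi_{\mathcal O}\omega_1$.

For the last statement, add to the prescribed projection a large multiple of the omitted mode, with the sign required in the exceptional case. This makes $Q<q_T$ and does not change the projection.
\end{proof}

\end{document}
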